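# The price of exact optimality in stationary distributionally robust inventory models

Claude

*Autonomous unpublished manuscript*

Nested distributionally robust inventory models can have many optimal policies that are not time consistent. We ask how well such policies can perform when demand is not the worst case. For a stationary $T$-period model with bounded demand, no ordering cost and low initial inventory, we determine the order of the additional expected cost incurred when an arbitrary policy is replaced by an *exactly* optimal one.

Suppose that the first $n\ge1$ moments are prescribed and nondegenerate, and that a robust base-stock level is interior to the demand interval. Then the additional cost is bounded by a constant independent of the horizon, the policy and the admissible demand law. In particular, an exactly optimal policy can learn the demand distribution as well as any other policy, up to that constant. For all other nondegenerate sets of this type the additional cost is of order $T$. For spectral risk measures whose reference distribution has full support and a bounded density, it is of order $\sqrt T$ for the Average Value-at-Risk at a level in $(0,1)$, and of order $T$ for every other spectral measure except the expectation.

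*Key words:* inventory model, time consistency, distributional robustness, regret, moment constraints, spectral risk measures

---

## 1. Introduction

We study the inventory problem

$$
\begin{array}{ll}\min\limits_{x_t\ge y_t}&\mathcal R\left[\sum_{t=1}^T\psi(x_t,D_t)\right]\\ \text{s.t.}&y_{t+1}=x_t-D_t,\quad t=1,\dots,T-1,\end{array}\tag{1}
$$

where $\psi(x,d):=b[d-x]_++h[x-d]_+$ with $b,h>0$. Here $y_t$ and $x_t$ are the inventory levels before and after ordering. Demands are observed and lie in an interval $[\alpha,\beta]$ with $0\le\alpha<\beta$. The initial level satisfies $y_1\le\alpha$, and there is no ordering cost.¹ The functional $\mathcal R$ is the $T$-fold nested composition of

$$\rho(Z):=\sup_{P\in\mathfrak M}\mathbb E_P[Z],$$

where $\mathfrak M$ is a set of distributions on $[\alpha,\beta]$. Problem (1) is solved by ordering up to a minimizer $x^*$ of $\rho[\psi(x,D)]$ in every period. When the mean and variance are given, this is the rule of Scarf (1958).

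Shapiro and Xin (2020) showed that, for moment sets and for spectral risk measures that are not strictly monotone, there can be infinitely many other optimal policies. Earlier examples for the worst-case objective are due to Bertsimas, Iancu and Parrilo (2010) and Delage and Iancu (2015). These additional policies are not time consistent. They are regarded as inferior, because after some histories their conditional risk exceeds that of the base-stock policy.

The base-stock policy has a defect of its own. If demands are drawn independently from some $P\in\mathfrak M$, it ignores the accumulating evidence about $P$ and can lose a fixed amount in every period. One could use a learning policy instead (e.g., Huh and Rusmevichientong 2009, Besbes and Muharremoglu 2013), but such a policy need not solve (1). This raises the following question.

> Given an arbitrary policy, is there an exactly optimal policy for (1) that performs almost as well under every demand law allowed by the model?

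We call the smallest loss that can always be guaranteed the *price of optimality*, denoted $\Gamma_T$ (Definition 1). We determine its order for both families of ambiguity sets considered by Shapiro and Xin. In the table, the moment vector is assumed to be interior to the moment cone, and the reference distribution is assumed to have support $[\alpha,\beta]$ and a bounded density.

| Ambiguity set | $\Gamma_T$ |
|---|---|
| First $n\ge1$ moments, some $x^*$ in $(\alpha,\beta)$ | $O(1)$ |
| First $n\ge1$ moments, no $x^*$ in $(\alpha,\beta)$ | $\Theta(T)$ |
| Support only ($n=0$) | $\Theta(T)$ |
| $\mathsf{AV@R}_\gamma$ with $0<\gamma<1$ | $\Theta(\sqrt T)$ |
| Any other spectral measure except the expectation | $\Theta(T)$ |

The first row is the main result. The given policy may be a learning algorithm, a forecast-driven heuristic, or a rule whose robust cost exceeds the optimum by order $T$. A one-line recursion makes it exactly optimal for all horizons at once, at a bounded total expense.

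The closest earlier work is in online learning and repeated games. Even-Dar et al. (2008) and Sani, Neu and Lazaric (2014) combine a benchmark with another strategy so as to lose $O(1)$ against the first and $O(\sqrt{T\log T})$ against the second. Müller et al. (2025) obtain guarantees of this kind under bandit feedback, with a minimax strategy as the benchmark. Wang and Si (2026) construct learning policies for robust Markov decision processes that are optimal in long-run average and have bounded transient shortfall. All of these allow a positive loss relative to the minimax value, so they do not produce solutions of (1). Ganzfried and Sandholm (2015) preserve the value of a repeated game exactly by risking only what the opponent has already given away, but prove no regret bound.

In the first row of the table, the two losses are zero and $O(1)$. The improvement is possible because we use the moment information and protect the robust value, whereas the online learning results cited above protect the benchmark's cost on arbitrary loss sequences.

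We borrow the principle of spending accumulated gains from Ganzfried and Sandholm. The form of our recursion comes from the Prod algorithm of Cesa-Bianchi, Mansour and Stoltz (2007), as used by Even-Dar et al. and Sani et al. The new ingredient is a polynomial control variate, for which the squared learning signal is dominated pointwise by the slack in the dual moment problem. The same control variate keeps the orders nonnegative.

Section 2 defines the price of optimality and gives the basic construction. Section 3 treats the two families of ambiguity sets, and Section 4 concludes. The proofs are in Section 5.

## 2. The price of optimality

Write $H:=b+h$, $\kappa:=b/H$ and

$$C_P(x):=\mathbb E_P[\psi(x,D)],\qquad G(x):=\sup_{P\in\mathfrak M}C_P(x),\qquad\vartheta:=\min_xG(x).$$

The right derivative of $C_P$ is $H(P(D\le x)-\kappa)$. The minimizers of the convex function $G$ form a closed subinterval of $[\alpha,\beta]$, and $x^*$ denotes one of them.

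A *policy* is a sequence of bounded Borel functions $x_t$ of the history $d_{[t-1]}=(d_1,\dots,d_{t-1})$, with $x_1\ge y_1$ and $x_{t+1}\ge x_t-d_t$. Its objective value in (1) is $T\vartheta+U_1$, where²

$$U_{T+1}:=0,\qquad U_t(d_{[t-1]}):=\rho\big[\psi(x_t,D)+U_{t+1}(d_{[t-1]},D)\big]-\vartheta.\tag{2}$$

Each $U_t$ is nonnegative, and all of them vanish for the policy $x_t\equiv x^*$. Thus the optimal value is $T\vartheta$, and a policy is *optimal* iff $U_1=0$. An optimal policy is *time consistent* if its continuation after every history is optimal for the remaining problem. If $x^*$ is unique, then $x_t\equiv x^*$ is the only such policy.

A law $Q$ of the demand process is *admissible* if the conditional distribution of each $D_t$ given the past belongs to $\mathfrak M$ almost surely. The set $\mathfrak Q$ of admissible laws contains the products $P^T$, $P\in\mathfrak M$, and allows dependence and nonstationarity. Let $J_T(\pi,Q)$ be the expected total cost of a policy $\pi$ under $Q$. By (2), every optimal policy satisfies

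$$J_T(\pi,Q)\le T\vartheta\quad\text{for all }Q\in\mathfrak Q.\tag{3}$$

The *regret* of $\pi$ under $P$ is $J_T(\pi,P^T)-T\min_xC_P(x)$.

**Definition 1.** The price of optimality is

$$\Gamma_T:=\sup_{\pi}\ \inf_{\hat\pi\text{ optimal}}\ \sup_{Q\in\mathfrak Q}\ \big\{J_T(\hat\pi,Q)-J_T(\pi,Q)\big\}.$$

The replacement $\hat\pi$ may depend on $\pi$ but not on $Q$. By (3), $\Gamma_T\le T\vartheta$. Our lower bounds use only constant base-stock policies $\pi$ and product laws, so the orders in the table are unchanged if demand is known to be independent and identically distributed.

### 2.1. Quadratic certificates

**Definition 2.** A *quadratic certificate* at $x^*$ consists of bounded Borel functions $p,r$ on $[\alpha,\beta]$ and constants $c,L>0$ such that, for all $P\in\mathfrak M$, $d\in[\alpha,\beta]$ and $k\in\{h,-b\}$,

$$\mathbb E_P[p(D)]\le\vartheta,\qquad\mathbb E_P[r(D)]=0,\qquad h-r(d)\le Ld,\tag{4}$$

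$$k(x^*-d)+c\,(k-r(d))^2\le p(d).\tag{5}$$

With $c=0$, inequality (5) would be the usual dual feasibility condition $\psi(x^*,\cdot)\le p$.

Let $\pi=\{z_t\}$ be a policy. Put $k(x,d):=h$ if $d\le x$, and $k(x,d):=-b$ otherwise. Starting from $a_1:=1$, define $\hat\pi=\{x_t\}$ by

$$x_t:=a_tx^*+(1-a_t)z_t,\qquad a_{t+1}:=\min\Big\{1,\ a_t\Big(1+\eta\,(z_t-x^*)\big(k(x_t,d_t)-r(d_t)\big)\Big)\Big\}.\tag{6}$$

**Proposition 1.** *Suppose that a quadratic certificate exists and that $|z_t-x^*|\le\ell$ for all $t$ and all histories. Let $S\ge\sup_{k,d}|k-r(d)|$ and*

$$0<\eta\le\min\Big\{\frac c{\ell^2},\ \frac1{2L\ell^2},\ \frac1{2S\ell}\Big\}.\tag{7}$$

*Then $\hat\pi$ is feasible, and it is optimal for every $T$. On every demand path,*

$$\sum_{t=1}^T\big[\psi(x_t,d_t)-\psi(z_t,d_t)\big]\le\frac1\eta+\sum_{t=1}^T(x_t-z_t)\,r(d_t).\tag{8}$$

*In particular, $J_T(\hat\pi,Q)\le J_T(\pi,Q)+1/\eta$ for all $T$ and all $Q\in\mathfrak Q$.*

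The step size $\eta$ does not decrease with $T$. A constant step ordinarily produces an error in each period proportional to the squared signal $(k-r)^2$. Inequality (5) says that the same demand realization leaves enough dual slack to pay for this error.

## 3. The price under moment and spectral ambiguity

### 3.1. Moment constraints

Let $\mathfrak M$ consist of all distributions on $[\alpha,\beta]$ with $\mathbb E_P[D^i]=\mu_i$, $i=1,\dots,n$. We call the moments *nondegenerate* if $(1,\mu_1,\dots,\mu_n)$ is interior to the cone of moment vectors of finite measures on $[\alpha,\beta]$.

**Theorem 1.** *Suppose that the moments are nondegenerate.*

*(i) Suppose that $n\ge1$ and $G$ has a minimizer in $(\alpha,\beta)$. Then there is a constant $\bar\Gamma$, depending only on $b,h,\alpha,\beta$ and the moments, with the following property. For every policy $\pi$ there is a policy $\hat\pi$, constructed without reference to the horizon, that is optimal for every $T$ and satisfies*

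$$J_T(\hat\pi,Q)\le J_T(\pi,Q)+\bar\Gamma\qquad\text{for all }T\text{ and all }Q\in\mathfrak Q.$$

*(ii) In all other cases there is $P\in\mathfrak M$ under which every optimal policy has regret $\delta T$, for a fixed $\delta>0$. Hence $\Gamma_T=\Theta(T)$.*

The hypothesis of (i) is the one under which Shapiro and Xin (2020, Corollary 2) find time inconsistent optimal policies. Their existence alone is not enough for a bounded price: they also exist for $n=0$, where the price is linear.

To prove (i), we take for $p$ the optimal dual polynomial, which touches $\psi(x^*,\cdot)$ at finitely many points. We take for $r$ a polynomial that matches the slope $k(x^*,\cdot)$ at these points. Counting zeros shows that degree $n$ suffices, so the mean of $r$ is known. By (8), if the conditional moments are only within $\varepsilon$ of their assumed values, the bound in (i) becomes $\bar\Gamma+O(\varepsilon T)$.

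For Scarf's rule the construction is explicit.

**Corollary 1.** *Let $n=2$, with mean $\mu$ and variance $s^2>0$. Suppose that $u:=\mu-s\sqrt{h/b}$ and $v:=\mu+s\sqrt{b/h}$ belong to $[\alpha,\beta]$, and put $x^*:=(u+v)/2$. Given a policy $\pi$, let $z_t$ be the projections of its levels onto $[u,v]$. With $a_1:=1$, define*

$$x_t:=a_tx^*+(1-a_t)z_t,\qquad a_{t+1}:=\min\Big\{1,\ a_t\Big(1+\frac{(z_t-x^*)(d_t-\bar d_t)}{(v-u)(\beta-\alpha)}\Big)\Big\},$$

*where $\bar d_t:=u$ if $d_t\le x_t$, and $\bar d_t:=v$ otherwise. This policy is optimal for every $T$. Under every admissible law, its expected cost exceeds that of $\pi$ by at most $(b+h)(\beta-\alpha)$.*

Thus the total price is at most twice the largest cost that a level in $[\alpha,\beta]$ can incur in a single period.

By Theorem 1(i), any expected regret bound that some policy satisfies on a subset of $\mathfrak M$ is also satisfied by an optimal policy, up to the additive constant $\bar\Gamma$. This preserves logarithmic rates and leading constants. We record the distribution-free consequence.

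**Corollary 2.** *Under the assumptions of Theorem 1(i), there is a single policy that is optimal for every $T$ and has regret $O(\sqrt T)$ uniformly over $P\in\mathfrak M$. If in addition $x^*$ is unique, the time consistent optimal policy has regret linear in $T$ for some $P\in\mathfrak M$.*

Shapiro and Xin compare optimal policies by their conditional worst-case cost, and by that criterion the time consistent policy is best. Corollary 2 shows that the ranking can be reversed when they are compared by regret.

### 3.2. Spectral risk measures

Let $\mathbb P$ be a reference distribution and

$$\rho(Z):=\int_0^1\sigma(t)F_Z^{-1}(t)\,dt.$$

Here $F_Z$ is the distribution function of $Z$ under $\mathbb P$, and $\sigma:[0,1)\to\mathbb R_+$ is nondecreasing, right continuous and has integral one.

We use the standard dual representation (Föllmer and Schied 2011, Chapter 4). The set $\mathfrak M$ consists of the distributions whose $\mathbb P$-density is dominated in convex order by $\sigma$, viewed as a random variable on $[0,1)$. If $F_Z$ is continuous, the supremum defining $\rho(Z)$ is attained at the density $\sigma(F_Z(Z))$. For $\mathsf{AV@R}_\gamma$ we have $\sigma=(1-\gamma)^{-1}\mathbf 1_{[\gamma,1)}$ and $\mathfrak M=\{P:P\le\mathbb P/(1-\gamma)\}$.

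**Theorem 2.** *Suppose that $\mathbb P$ has support $[\alpha,\beta]$ and a bounded density.*

*(i) If $\rho=\mathsf{AV@R}_\gamma$ with $0<\gamma<1$, then $\Gamma_T=\Theta(\sqrt T)$.*

*(ii) If $\sigma$ takes at least two distinct positive values, then there is $P\in\mathfrak M$ under which every optimal policy has regret $\delta T$, for a fixed $\delta>0$. Hence $\Gamma_T=\Theta(T)$.*

The only remaining case is $\sigma\equiv1$, where $\mathfrak M=\{\mathbb P\}$ and $\Gamma_T=0$. The policy constructed for (i), unlike (6), uses the horizon.

The distinction comes from the worst-case distribution. An optimal policy cannot move while demand stays where that distribution has positive density. In case (ii), mass can be rearranged within that region so that $x^*$ becomes the wrong level. For $\mathsf{AV@R}$ the density there is already at its upper bound, so every other member of $\mathfrak M$ eventually produces an observation that permits movement. However, some nearly worst-case distributions call for opposite movements and are hard to tell apart. This forces the loss of order $\sqrt T$.

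## 4. Conclusion

In the stationary model, the set of optimal policies can be much richer than the dynamic programming equations suggest. With $n\ge1$ nondegenerate moments and an interior base-stock level, it contains a counterpart of every policy, at most a constant worse in expected cost under each admissible law. When the base-stock level is unique, time consistency excludes every optimal policy that learns. For the spectral risk measures of Theorem 2 the price of optimality is unbounded, and it is sublinear only for $\mathsf{AV@R}$. Nonstationary models and unbounded demand are not covered by our results.

## 5. Appendix

### 5.1. Proofs

The first three lemmas hold for any $\mathfrak M$.

**Lemma 1.** *Let $\{x_t\}$ be a policy, and let $\Phi_t\ge0$ be bounded Borel functions of $d_{[t-1]}$ with $\Phi_1=0$. Suppose that*

$$\mathbb E_P\big[\psi(x_t,D)+\Phi_{t+1}(d_{[t-1]},D)\big]\le\vartheta+\Phi_t(d_{[t-1]})$$

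*for all $t\le T$, all histories and all $P\in\mathfrak M$. Then the policy is optimal.*

*Proof.* Backward induction in (2) gives $U_t\le\Phi_t$, so $U_1=0$. □

**Lemma 2.** *Let $[u,v]\subset[\alpha,\beta]$ satisfy $P(D<u)\le\kappa\le P(D\le v)$ for all $P\in\mathfrak M$. Projecting the levels of a policy onto $[u,v]$ gives a policy whose expected cost is no larger under any admissible law.*

*Proof.* The projection is nondecreasing and 1-Lipschitz, so it preserves the inequality $z_{t+1}\ge z_t-d_t$. Also $u\ge y_1$. Each $C_P$ is nonincreasing on $(-\infty,u]$ and nondecreasing on $[v,\infty)$. Apply this to the conditional law of each $D_t$. □

**Lemma 3.** *Suppose that $x^*$ is unique. Let $P,P'\in\mathfrak M$ satisfy $C_P(x^*)=\vartheta$ and $P'\ll P$. Then every optimal policy has regret $T\,(C_{P'}(x^*)-\min C_{P'})$ under $P'$.*

*Proof.* Suppose that $U_t=0$ at some history. Since $U_{t+1}\ge0$, equation (2) gives $G(x_t)\le\vartheta$, so $x_t=x^*$. It then gives $\mathbb E_P[U_{t+1}]\le0$, so $U_{t+1}=0$ for $P$-almost every next demand. By induction, all levels equal $x^*$ almost surely under $P^T$, and hence under $(P')^T$. □

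**Proof of Proposition 1.** Write $\zeta_t:=z_t-x^*$, $k_t:=k(x_t,d_t)$, $g_t:=k_t-r(d_t)$ and $\xi_t:=\eta\zeta_tg_t$. By (7), $|\xi_t|\le1/2$. Hence $a_t\in(0,1]$ and $a_{t+1}\ge a_t/2$.

*Feasibility.* We have $x_1=x^*\ge y_1$. Since $x_t=x^*+(1-a_t)\zeta_t$ and $\zeta_{t+1}-\zeta_t\ge-d_t$,

$$x_{t+1}-x_t+d_t\ge a_{t+1}d_t-(a_{t+1}-a_t)\zeta_t.\tag{9}$$

Now $a_{t+1}-a_t=\theta a_t\xi_t$ for some $\theta\in[0,1]$, and $g_t\le Ld_t$ by (4). Therefore

$$(a_{t+1}-a_t)\zeta_t=\theta\eta a_t\zeta_t^2g_t\le\eta\ell^2La_td_t\le a_td_t/2\le a_{t+1}d_t,$$

and the right side of (9) is nonnegative.

*Optimality.* Let $B(a):=(a-1-\ln a)/\eta$. This function is nonnegative and vanishes at $1$, so $B(\min\{1,a\})\le B(a)$. Using $\ln(1+\xi)\ge\xi-\xi^2$ for $|\xi|\le1/2$, and then $\eta\ell^2\le c$, we obtain

$$B(a_{t+1})-B(a_t)\le\frac{-(1-a_t)\xi_t+\xi_t^2}{\eta}\le-(x_t-x^*)g_t+cg_t^2.$$

Since $\psi(x_t,d_t)=k_t(x_t-d_t)$, inequality (5) gives

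$$
\begin{aligned}
\psi(x_t,d_t)+B(a_{t+1})-B(a_t)&\le k_t(x^*-d_t)+cg_t^2+(x_t-x^*)r(d_t)\\
&\le p(d_t)+(x_t-x^*)r(d_t).
\end{aligned}
$$

By (4), Lemma 1 applies with $\Phi_t=B(a_t)$.

*Comparison.* The number $k_t$ is a subgradient of $\psi(\cdot,d_t)$ at $x_t$. Moreover, $x_t-z_t=-a_t\zeta_t$ and $a_{t+1}\le a_t+a_t\xi_t$. Hence

$$\psi(x_t,d_t)-\psi(z_t,d_t)\le(x_t-z_t)\big(g_t+r(d_t)\big)\le\frac{a_t-a_{t+1}}\eta+(x_t-z_t)r(d_t).$$

Summing gives (8). The sum on the right side of (8) has mean zero under every admissible law. □

**Proof of Theorem 1.** (i) Lemma 5 in Section 5.2 provides a quadratic certificate. Project $\pi$ onto $[\alpha,\beta]$ by Lemma 2, and apply Proposition 1 with $\ell=\beta-\alpha$. The resulting constant $\bar\Gamma=1/\eta$ does not depend on $\pi$ or $T$.

(ii) If $n=0$, then $G(x)=\max\{h(x-\alpha),b(\beta-x)\}$. Its unique minimizer lies in $(\alpha,\beta)$ and makes the two terms equal. Apply Lemma 3 with $P=P'$ the point mass at $\alpha$.

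Suppose that $n\ge1$ and no minimizer is interior. Then $x^*$ is unique and equals $\alpha$ or $\beta$. The function $\psi(x^*,\cdot)$ is affine on $[\alpha,\beta]$, so $C_P(x^*)=\vartheta$ for all $P\in\mathfrak M$. Lemma 6 gives $P\in\mathfrak M$ for which $x^*$ does not minimize $C_P$. Apply Lemma 3 with $P'=P$. □

**Proof of Corollary 1.** Put

$$p(d):=h(x^*-d)+\frac{H(d-u)^2}{2(v-u)}=b(d-x^*)+\frac{H(d-v)^2}{2(v-u)},\qquad r(d):=\frac{H(\mu-d)}{v-u}.$$

The distribution $P^*$ with masses $\kappa$ at $u$ and $1-\kappa$ at $v$ belongs to $\mathfrak M$, and $x^*$ minimizes $C_{P^*}$. The quadratic $p$ dominates $\psi(x^*,\cdot)$ and agrees with it at $u$ and $v$. Thus, for every $P\in\mathfrak M$,

$$G(x^*)\le\mathbb E_P[p(D)]=C_{P^*}(x^*)\le\vartheta,$$

and $x^*$ minimizes $G$. Also

$$h-r(d)=\frac{H(d-u)}{v-u},\qquad-b-r(d)=\frac{H(d-v)}{v-u}.$$

So we have a certificate with $c=(v-u)/(2H)$ and $L=H/(v-u)$, and we may take $S=H(\beta-\alpha)/(v-u)$.

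Cantelli's inequality gives $P(D\le u)\le\kappa$ and $P(D\ge v)\le1-\kappa$ on $\mathfrak M$, so Lemma 2 applies to $[u,v]$. With $\ell=(v-u)/2$, the choice $\eta=1/(H(\beta-\alpha))$ satisfies (7), and (6) becomes the stated recursion. □

**Proof of Corollary 2.** Take a quadratic certificate. Let $z_1:=x^*$, and let $z_{t+1}$ be the projection onto $[\alpha,\beta]$ of $z_t-g_t/(L\sqrt t)$, where $g_t:=k(z_t,d_t)-r(d_t)$. This is a policy because $g_t\le Ld_t$.

The $g_t$ are bounded, so the bound of Zinkevich (2003) for projected gradient descent gives $\sum_{t\le T}g_t(z_t-x)\le O(\sqrt T)$, uniformly over paths and over $x\in[\alpha,\beta]$. Since

$$\psi(z_t,d_t)-\psi(x,d_t)\le\big(g_t+r(d_t)\big)(z_t-x)$$

and $r$ has mean zero, the regret is $O(\sqrt T)$ uniformly on $\mathfrak M$. Now apply Theorem 1(i). The last assertion follows from Lemma 6. □

We next prepare the proof of Theorem 2(i). Let $\nu:=\mathbb P/(1-\gamma)$, and define $\alpha<u<v<\beta$ by $\nu([\alpha,u])=\kappa$ and $\nu([v,\beta])=1-\kappa$. Let $P^*$ be the restriction of $\nu$ to $O:=[\alpha,u]\cup[v,\beta]$, with expectation $\mathbb E^*$. For every $P\in\mathfrak M$,

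$$\mathbb E_P[f]\le\mathbb E^*[f]\quad\text{whenever }f\ge0\text{ vanishes on }(u,v).\tag{10}$$

Put $x^*:=(hu+bv)/H$, $\psi^*:=\psi(x^*,\cdot)$ and $\tau:=\psi^*(u)=\psi^*(v)$. Then $O=\{\psi^*\ge\tau\}$. Applying (10) to $[\psi^*-\tau]_+$ gives $G(x^*)=C_{P^*}(x^*)$. Every point of $[u,v]$ minimizes $C_{P^*}$. Hence $x^*$ minimizes $G$, and $C_{P^*}\ge\vartheta$ with equality on $[u,v]$.

Because the density of $\mathbb P$ is bounded, there is $\Lambda$ such that

$$P(|\psi^*-\tau|\le t)\le\Lambda t\qquad\text{for all }t\ge0,\ P\in\mathfrak M.\tag{11}$$

Set

$$W:=\max\{1,H(v-u)\},\qquad K:=1+\frac2{1-\kappa},\qquad R:=1+K\Lambda W^3+2K\Lambda^2W^4.$$

**Lemma 4.** *Let $0<\eta\le1/(2KR^2)$. For $z\in[u,v]$ and $\lambda\in[0,1]$ there is a function $w=w_{z,\lambda}$ on $[\alpha,\beta]$, Borel in $(z,\lambda,d)$, such that $|w|\le2W$ and, for all $P\in\mathfrak M$,*

$$\mathbb E_P\big[\psi(x^*+\lambda(z-x^*),D)+\lambda w+K\eta w^2\big]\le\vartheta,\tag{12}$$

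$$\mathbb E_P[w]\ge C_P(x^*)-C_P(z)-2R\eta.\tag{13}$$

*Proof.* Let $\Delta:=\psi^*-\psi(z,\cdot)$ and $f:=\Delta-\min\Delta$. Then $0\le f\le W$ and $\mathbb E^*\Delta=0$. Define

$$j:=\min\{f,[\psi^*-\tau]_+/\lambda\},\qquad e:=f-j,\qquad\hat e:=e\,\mathbf 1\{|\psi^*-\tau|>KW^2\eta\},$$

where $j:=f\mathbf 1\{\psi^*>\tau\}$ if $\lambda=0$. With $m:=\min\{\lambda,\eta\}$, put

$$w:=\hat e-\mathbb E^*e-Rm.$$

Since $R\eta\le1$, we have $|w|\le2W$. Note that

$$e-\mathbb E^*e=\Delta-j+\mathbb E^*j.\tag{14}$$

By (10), $\mathbb E_Pj\le\mathbb E^*j$. By (11), $\mathbb E_P[e-\hat e]\le K\Lambda W^3\eta\le R\eta$. Together with (14), these prove (13).

On $O$, the inequality $e>0$ implies $0\le\psi^*-\tau\le\lambda W$. Hence $\mathbb E^*e\le\Lambda W^2\lambda$ and $\mathbb E^*\hat e^2\le\Lambda W^3\lambda$. It also follows that $\hat e=0$ on $O$ when $\lambda\le\eta$. Consequently

$$\eta\,\mathbb E^*\hat e^2\le\Lambda W^3\lambda m.$$

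By convexity of $\psi$ and (14), the integrand in (12) is at most

$$\big(\psi^*-\lambda j+K\eta\hat e^2\big)+\lambda\mathbb E^*j-R\lambda m+K\eta(\mathbb E^*e+Rm)^2.$$

The function in the first parentheses is at most $\tau$ on $(u,v)$, by the definition of $\hat e$. It is at least $\tau$ on $O$, by the definition of $j$. Applying (10) to its excess over $\tau$ shows that its $P$-expectation is at most its $P^*$-expectation, which is $\vartheta-\lambda\mathbb E^*j+K\eta\mathbb E^*\hat e^2$. Using $\eta\lambda\le m\le\lambda$, we find that the left side of (12) is at most

$$\vartheta+\lambda m\big(-R+K\Lambda W^3+2K\Lambda^2W^4+2KR^2\eta\big)\le\vartheta.\qquad\square$$

**Proof of Theorem 2(i), upper bound.** By Lemma 2 we may assume that the levels $z_t$ of $\pi$ lie in $[u,v]$. Put

$$M:=\frac{8W}{1-\kappa},\qquad\bar\lambda:=1-\frac{\eta M(v-u)}u,$$

where $\eta$ is small enough that Lemma 4 applies and $\bar\lambda\ge0$.

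We use a target weight $\tilde\lambda_t$, updated by gradient steps, and an actual weight $\lambda_t$, which moves toward the target only after a large demand. Both start at zero. With

$$w_t:=w_{z_t,\lambda_t}(d_t),\quad I_t:=\mathbf 1\{d_t\ge u\},\quad A_t:=(\tilde\lambda_t-\lambda_t)/\eta,\quad N_t:=\min\{|A_t|,M\},$$

define

$$x_t:=x^*+\lambda_t(z_t-x^*),\qquad\tilde\lambda_{t+1}:=\operatorname{proj}_{[0,\bar\lambda]}(\tilde\lambda_t+\eta w_t),\qquad\lambda_{t+1}:=\lambda_t+\eta I_tN_t\operatorname{sign}A_t.$$

Both weights stay in $[0,\bar\lambda]$. The policy $\hat\pi=\{x_t\}$ is feasible because, as in (9),

$$x_{t+1}-x_t+d_t\ge I_t\big[(1-\bar\lambda)u-\eta M(v-u)\big]=0.$$

For $\lambda^\circ\in[0,\bar\lambda]$ let

$$\Phi_t:=\frac{(\tilde\lambda_t-\lambda^\circ)^2}{2\eta}+\frac{\eta A_t^2}2.$$

In one period the first term increases by at most $(\lambda_t-\lambda^\circ)w_t+\eta|A_tw_t|+\eta w_t^2/2$. For the second term, $|A_{t+1}|\le|A_t|-I_tN_t+|w_t|$ gives

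$$A_{t+1}^2-A_t^2\le-I_t|A_t|N_t+2|A_tw_t|+w_t^2.$$

We also have

$$2|A_tw_t|\le\frac{1-\kappa}2|A_t|N_t+\frac{2w_t^2}{1-\kappa}.$$

This is the arithmetic-geometric mean inequality if $|A_t|\le M$, and follows from $|w_t|\le2W$ otherwise. Combining these bounds,

$$\Phi_{t+1}-\Phi_t\le(\lambda_t-\lambda^\circ)w_t+K\eta w_t^2+\frac\eta2|A_t|N_t(1-\kappa-I_t).\tag{15}$$

The last term has nonpositive conditional mean, since $P(D\ge u)\ge1-\kappa$ for all $P\in\mathfrak M$.

Take $\lambda^\circ=0$. Then (12), (15) and Lemma 1 show that $\hat\pi$ is optimal.

Next take $\lambda^\circ=\bar\lambda$. Summing (15) gives, for $Q\in\mathfrak Q$,

$$\mathbb E_Q\sum_{t=1}^T(\bar\lambda-\lambda_t)w_t\le\frac1{2\eta}+4KW^2\eta T.$$

By convexity, $\psi(x_t,d_t)-\psi(z_t,d_t)\le(1-\lambda_t)\big(\psi^*(d_t)-\psi(z_t,d_t)\big)$. Write $1-\lambda_t=(1-\bar\lambda)+(\bar\lambda-\lambda_t)$ and use (13) to obtain

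$$J_T(\hat\pi,Q)-J_T(\pi,Q)\le(1-\bar\lambda)WT+2R\eta T+\frac1{2\eta}+4KW^2\eta T.$$

Choosing $\eta$ to be a sufficiently small constant times $T^{-1/2}$ gives $\Gamma_T=O(\sqrt T)$. □

**Proof of Theorem 2(i), lower bound.** We use a two-point testing argument. For small $\theta>0$, let $\nu_1,\dots,\nu_4$ be the normalized restrictions of $\nu$ to

$$[u-\theta,u],\qquad[u,u+\theta],\qquad[v-\theta,v],\qquad[v,v+\theta].$$

Let $m_0>0$ be the least $\nu$-measure of these intervals. For $0<\varepsilon\le m_0/4$, the distributions

$$P^+:=P^*+\varepsilon(\nu_2+\nu_3-2\nu_1),\qquad P^-:=P^*+\varepsilon(\nu_2+\nu_3-2\nu_4)$$

belong to $\mathfrak M$. They differ only on the first and last intervals, where their $\nu$-densities are at least $1/2$. Hence $\chi^2(P^+\|P^-)\le12\varepsilon^2/m_0$. By Pinsker's inequality, the total variation distance between their $T$-fold products is at most $V:=\varepsilon\sqrt{6T/m_0}$.

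Let

$$\varphi(x):=\psi(x,u)-\psi(x,v)=H\big(\operatorname{proj}_{[u,v]}(x)-x^*\big).$$

Its range has length $H(v-u)$, and $\varphi(v)=h(v-u)$. Since $\psi(x,\cdot)$ is $H$-Lipschitz,

$$\big|C_{P^\pm}(x)-C_{P^*}(x)\pm\varepsilon\varphi(x)\big|\le4H\theta\varepsilon\qquad\text{for all }x.\tag{16}$$

Let $\hat\pi=\{x_t\}$ be optimal, and write $\mathbb E^\pm$ for expectation under $(P^\pm)^T$. From (3), (16) and $C_{P^*}\ge\vartheta$ we get $\sum_t\mathbb E^-\varphi(x_t)\le4H\theta T$. Therefore

$$\sum_t\mathbb E^+\varphi(x_t)\le\big(4H\theta+H(v-u)V\big)T.$$

Let $\pi$ be the base-stock policy with level $v$. Applying (16) to both policies gives

$$J_T(\hat\pi,(P^+)^T)-J_T(\pi,(P^+)^T)\ge\varepsilon T\big[h(v-u)-12H\theta-H(v-u)V\big].$$

First fix $\theta$ small. Then take $\varepsilon=\varepsilon_0/\sqrt T$, with $\varepsilon_0$ small and independent of $T$. The bracket is then at least $h(v-u)/2$, so $\Gamma_T\ge\varepsilon_0h(v-u)\sqrt T/2$. □

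**Proof of Theorem 2(ii).** By Jensen's inequality, replacing a density in $\mathfrak M$ by its $\mathbb P$-average on a Borel set gives another density in $\mathfrak M$. Let $F_x$ be the distribution function of $\psi(x,D)$ under $\mathbb P$, which is continuous. Let $P_x\in\mathfrak M$ have density $\xi_x:=\sigma(F_x(\psi(x,\cdot)))$, so that $C_{P_x}(x)=G(x)$.

We first show that $x^*$ is unique. Otherwise $G=\vartheta$ on a neighborhood of some $x\in(\alpha,\beta)$. The convex function $C_{P_x}$ is at most $G$ and equals it at $x$, so it equals $\vartheta$ on that neighborhood. Hence $P_x$ has no mass near $x$, and $P_x(D\le x)=\kappa$.

Since $\xi_x$ is a nondecreasing function of $\psi(x,\cdot)$, there are then $\alpha<u<x<v<\beta$ with $\psi(x,u)=\psi(x,v)$, such that $\xi_x=0$ on $(u,v)$ and $\xi_x>0$ outside $[u,v]$. Fix $x'$ slightly larger than $x$, so that $\psi(x',u)>\psi(x',v)$. Take two short intervals of equal $\mathbb P$-measure, immediately to the right of $u$ and of $v$, and average $\xi_x$ over their union. This transfers half of the mass of the second interval to the first. If the intervals are short enough, the resulting $P\in\mathfrak M$ satisfies $C_P(x')>C_{P_x}(x')=G(x')$, a contradiction.

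By Lemma 3, it remains to find $P'\in\mathfrak M$ with $P'\ll P_{x^*}$ and $P'(D\le x^*)\ne\kappa$. Such a $P'$ has no atoms, so $x^*$ does not minimize $C_{P'}$.

If $P_{x^*}(D\le x^*)\ne\kappa$, take $P'=P_{x^*}$. Otherwise the set $\{\xi_{x^*}>0\}$ has positive measure on both sides of $x^*$. By the hypothesis on $\sigma$ and right continuity, $\xi_{x^*}$ is not almost everywhere constant on this set. Hence the set contains two subsets of equal positive $\mathbb P$-measure, one on each side of $x^*$, with different $P_{x^*}$-masses. Averaging $\xi_{x^*}$ over their union gives the required $P'$. □

### 5.2. Two lemmas on moment sets

Here $\mathfrak M$ is as in Section 3.1, with nondegenerate moments. We use the following duality theorem (Shapiro 2001, Proposition 3.4; see also Shapiro and Xin 2020, Section 3.1). For every continuous $f$ on $[\alpha,\beta]$ there is a polynomial $p$ of degree at most $n$ such that $p\ge f$ on $[\alpha,\beta]$ and the common value of $\mathbb E_P[p(D)]$, $P\in\mathfrak M$, equals $\rho[f(D)]$.

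**Lemma 5.** *If $n\ge1$ and $x^*\in(\alpha,\beta)$ minimizes $G$, then there is a quadratic certificate in which $p$ and $r$ are polynomials of degree at most $n$.*

*Proof.* Take the dual polynomial $p$ for $f=\psi(x^*,\cdot)$, and put $q_k(d):=p(d)-k(x^*-d)$ for $k\in\{h,-b\}$. Both polynomials are nonnegative on $[\alpha,\beta]$, and

$$q_h(d)-q_{-b}(d)=H(d-x^*).\tag{17}$$

Neither vanishes at $x^*$. Otherwise both would have an interior minimum there, contradicting the derivative of (17). Thus, within $[\alpha,\beta]$, the zeros of $q_h$ lie in $[\alpha,x^*)$ and those of $q_{-b}$ lie in $(x^*,\beta]$. Zeros in $(\alpha,\beta)$ have even multiplicity.

We impose the following Hermite interpolation conditions on $r$:

- at each zero of $q_k$ in $[\alpha,\beta]$, of multiplicity $m$, the polynomial $r-k$ vanishes to order at least $\lceil m/2\rceil$;
- $r(\alpha)=h$, if this is not already required.

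These conditions are consistent, because $q_h$ and $q_{-b}$ have no common zero and $q_{-b}(\alpha)>0$. We claim that there are at most $n+1$ of them.

If $p$ is affine, the only possible zeros are simple zeros at the endpoints, so there are at most two conditions.

Otherwise $n\ge2$, and $q_h''=q_{-b}''=p''$ is a nonzero polynomial of degree at most $n-2$. Let $N_k$ be the number of zeros of $q_k$ in $[\alpha,\beta]$, counted with multiplicity. By Rolle's theorem, $p''$ has at least $N_h-2$ zeros to the left of $x^*$ and at least $N_{-b}-2$ to the right. Hence $N_h+N_{-b}\le n+2$. An interior zero of multiplicity $m$ contributes $m/2$ conditions. The point $\beta$ contributes at most $m/2+1/2$, and $\alpha$ contributes at most $m/2+1$, where $m=0$ is allowed. The total is at most $\lfloor(n+5)/2\rfloor\le n+1$, which proves the claim.

Thus $r$ can be chosen of degree at most $n$. The rational functions $(k-r)^2/q_k$ have no poles in $[\alpha,\beta]$, so they are bounded there. This gives (5) for some $c>0$. With $L:=\max\{1,\max_{[\alpha,\beta]}|r'|\}$ we have $h-r(d)\le L(d-\alpha)\le Ld$.

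Finally, $\mathbb E_P[r(D)]$ has the same value $\bar r$ for all $P\in\mathfrak M$. For any real $\delta$ and either $k$, inequality (5) gives

$$k(x^*+\delta-d)\le p(d)+\delta r(d)+\delta(k-r(d))-c(k-r(d))^2\le p(d)+\delta r(d)+\frac{\delta^2}{4c}.$$

Maximizing over $k$ and taking expectations yields $\vartheta\le G(x^*+\delta)\le\vartheta+\delta\bar r+\delta^2/(4c)$ for all $\delta$. This forces $\bar r=0$. □

**Lemma 6.** *For every $x\in[\alpha,\beta]$ there is $P\in\mathfrak M$ such that $x$ does not minimize $C_P$.*

*Proof.* The moment vectors of absolutely continuous measures form a convex set that is dense in the moment cone, and therefore contains its interior. Subtracting a small multiple of the moment vector of Lebesgue measure from $(1,\mu_1,\dots,\mu_n)$ leaves an interior point. Hence some $P\in\mathfrak M$ has a density bounded away from zero.

If $P(D\le x)\ne\kappa$, we are done. Otherwise $x\in(\alpha,\beta)$. Let $q$ be the $L^2[\alpha,\beta]$ projection of $\mathbf 1_{[\alpha,x]}$ onto the polynomials of degree at most $n$. Adding a small multiple of $\mathbf 1_{[\alpha,x]}-q$ to the density preserves nonnegativity, total mass and the moments, and changes $P(D\le x)$. □

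## Endnotes

1. A constant unit ordering cost $c_0$, with terminal inventory or backlog settled at the same price, adds $c_0(\sum_tD_t-y_1)$ to the cost of every policy. For moment sets with $n\ge1$ this does not affect our results.
2. For the sets $\mathfrak M$ of Section 3, the functions $U_t$ are upper semianalytic and hence universally measurable. In the spectral setting, policies that agree almost surely under the reference law are identified.
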